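\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\sw}{\sqrt\omega\,}

\title{The Critical Observation Noise for Small-Noise Expansions\\ in Nonlinear Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how precise the observations may be before the small-system-noise
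expansion of the nonlinear filter, computed by Kurisaki's finite-dimensional
recursions, ceases to be valid. The system noise is $\epsilon$, the observation
noise is $\epsilon^\gamma$ with $\gamma>1$, and the terms are ordered at fixed
signal-to-noise ratio. The signal may be degenerate, but the sensor is assumed
to have a relative degree $r$. Two orders of vanishing $\ell\le m$ describe the
diffusion coefficient of the highest observed derivative. We prove that the
expansion is valid to every order when $\gamma<1+(\ell+m)r$. For a scalar sensor
satisfying a nondegeneracy condition, this exponent is sharp: beyond it, the
error of the $(m+1)$-term approximation is unbounded in probability. The first
$m$ terms nevertheless remain valid for $\gamma<1+2mr$. Thus a higher-order
correction can destroy an asymptotically exact Kalman--Bucy approximation. We
also give a modified recursion that is valid to every order on this larger range.
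\end{abstract}

\section{Introduction}

The conditional law of a partially observed diffusion is given by the
Kalman--Bucy equations in the linear case \cite{KB}, and in general by no finite
system of equations \cite{HMS}. Finite systems reappear as approximations when
one of the noises in
\begin{equation}\label{eq:model}
 dX_t^\epsilon=\alpha(X_t^\epsilon)\,dt+\epsilon\beta(X_t^\epsilon)\,dV_t,\qquad
 dY_t=h(X_t^\epsilon)\,dt+\sigma\,dW_t
\end{equation}
is small. Three lines of work are relevant here.

\textbf{(i) Small system noise.}
Kurisaki \cite{K1} justified an expansion in $\epsilon$ around the Kalman--Bucy
filter of the linearized model. He showed in \cite{K2} that its terms solve
finite-dimensional equations, and in \cite{K3} that they form triangular towers
of conditional cumulants. An application to the Lorenz--63 system is given in
\cite{KT}. The error estimates hold for fixed $\sigma$ or fixed $\sigma/\epsilon$.

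\textbf{(ii) Small observation noise.}
Picard \cite{P86} constructed high-order approximate filters for scalar signals
with an injective sensor, and gave conditions for the efficiency of the extended
Kalman filter \cite{P91}. A two-dimensional model with one observed coordinate is
treated in \cite{MP}, and van Handel \cite{vH} characterized the models whose
stationary filtering error tends to zero.

\textbf{(iii) Information in the quadratic variation.}
Precise observations reveal the diffusion coefficient of the observed process.
Picard \cite{P93} used this in filtering. For volatility estimation, the amount
of information was identified by Gloter and Jacod \cite{GJ} and Rei\ss{} \cite{R}.

These results do not say whether the recursions in (i) remain valid when
$\sigma\ll\epsilon$. The question is a practical one, since the numerical example
of \cite{K2} already has $\sigma=0.2$ and $\epsilon=0.5$. A direct estimate of the
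Kallianpur--Striebel formula has small parameter $\epsilon^2/\sigma$ and gives
nothing below $\sigma=\epsilon^2$.

We answer the question for $\sigma=\epsilon^\gamma$, $\gamma>1$, when the sensor
has a relative degree $r$. This means that the noise first enters the $(r-1)$-th
time derivative of $h(X^\epsilon)$, with a nondegenerate covariance
$\epsilon^2G(X^\epsilon)$. Let $\ell$ be the first order at which $G$ varies around
the noiseless trajectory. Let $m\ge\ell$ be the first order at which $G$ depends
on anything other than the observed derivatives. With the terms ordered as in
\cite{K3}, the results are as follows.
\begin{itemize}
\item The expansion is valid to every order for $\gamma<1+(\ell+m)r$. If
 $m=\infty$, as in scalar models with $h'\beta\ne0$, every $\gamma$ is allowed.
\item For a scalar sensor satisfying the nondegeneracy condition (B) below, the
 expansion fails for every $\gamma>1+(\ell+m)r$.
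\item The first $m$ terms are valid for $\gamma<1+2mr$. When $\ell<m$, the
 expansion can therefore fail while the conditional law is still asymptotically
 the Kalman--Bucy law.
\end{itemize}

The main difficulty is that, for $\ell<m$, the observations need not resemble
those of the linear model, so the coefficients are evaluated on data that are
atypical for their own reference law. We therefore proceed in two steps. A
feedback coupling first compares the model with a conditionally Gaussian one. We
then estimate the cumulant recursion directly, as a singularly perturbed system
driven by data from a different model.

Section~\ref{sec:setup} states the assumptions and the main theorem, and
Section~\ref{sec:example} gives examples. Section~\ref{sec:coupling} constructs the
coupling, and Section~\ref{sec:tower} estimates the recursion.
Section~\ref{sec:proof} proves the theorem, and Section~\ref{sec:disc} discusses
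what remains open.

\section{Problem setup and main result}\label{sec:setup}

\subsection{Setup}
In \eqref{eq:model}, $X^\epsilon$ and $Y$ have dimensions $d_1$ and $d_2$,
$X_0^\epsilon=x_0$ is deterministic, $Y_0=0$, and $V,W$ are independent Brownian
motions. As in \cite{K2}, $\alpha,\beta\in C_b^\infty$, and $h$ is smooth with
derivatives of polynomial growth. We fix $T>0$, let $\dot x_t=\alpha(x_t)$, and put
\[
 \xi_t^\epsilon=\frac{X_t^\epsilon-x_t}{\epsilon},\qquad
 y_t=\frac1\epsilon\Bigl(Y_t-\int_0^th(x_s)\,ds\Bigr),\qquad
 \nu=\frac\sigma\epsilon .
\]
The observation filtration is $\{\cY_t\}$, and
$X^{[k]}=\partial_\epsilon^kX^\epsilon|_{\epsilon=0}$.

\subsection{Expansion of the conditional moments}
Consider the signal $X^\theta$ with observation
$dy=\theta^{-1}\{h(X_t^\theta)-h(x_t)\}dt+\nu\,dW$. For $\theta=\epsilon$ this is
\eqref{eq:model}. By \cite{K1} (see \cite[Theorem~3.4]{K3}), for fixed $\nu$ and
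every polynomial $\varphi$ there are functionals $M_{j,t}(\varphi)$ of $y$,
depending on $\nu$ but not on $\theta$, such that
\begin{equation}\label{eq:known}
 E[\varphi(\xi_t^\theta)\mid\cY_t]=\sum_{j<n}\theta^jM_{j,t}(\varphi)+O_\PP(\theta^n)
 \qquad(\theta\to0).
\end{equation}
Here $\eta=O_\PP(a)$ means
$\lim_{C\to\infty}\limsup\sup_{t\le T}\PP(|\eta_t|>Ca)=0$.

The $M_j$ are polynomials in the quantities computed in \cite{K2}. In the
notation of that paper, $M_{0,t}(\varphi)=\tilde E_t[\varphi(X_t^{[1]})]$ is the
Kalman--Bucy term, and
\[
 M_{1,t}(\varphi)=\tfrac12\tilde E_t[\partial\varphi(X_t^{[1]})X_t^{[2]}]
 +\epsilon\Cov_{\tilde E_t}(\varphi(X_t^{[1]}),\mathcal J_t^{(2)}).
\]
The same terms are grouped in \cite{K2} by explicit powers of $\epsilon$. All our
statements concern the grouping \eqref{eq:known}, which is that of \cite{K3}. The
error of the $n$-term approximation is
\[
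 \mathcal R_{n,t}(\varphi)=E[\varphi(\xi_t^\epsilon)\mid\cY_t]
 -\sum_{j<n}\epsilon^jM_{j,t}(\varphi),\qquad \nu=\sigma/\epsilon .
\]

\subsection{The critical exponent}
Put $h_1=h$ and $h_{j+1}=\partial h_j\,\alpha$. We assume throughout:
\begin{itemize}
\item[(A)] There is $r\ge1$ such that the following hold near
 $\{x_t\}_{t\le T}$. For $j<r$, $\partial h_j\,\beta=0$ and
 $\sum_{i,k}(\beta\beta^\top)_{ik}\partial_i\partial_kh_j=0$. The matrix
 $G=\partial h_r\,\beta\beta^\top\partial h_r^\top$ is positive definite, and
 $H=(h_1,\dots,h_r)$ is a submersion.
\end{itemize}
This is the usual relative degree \cite{Isi}, supplemented by the vanishing of
the It\^o corrections. It gives $dh_j(X^\epsilon)=h_{j+1}(X^\epsilon)dt$ for $j<r$.
For $r=1$ it only requires $\partial h\,\beta$ to have full row rank along the
trajectory.

\begin{definition}
Let $\ell$ be the supremum of the integers $k$ such that
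$G(x)-G(x_t)=O(|x-x_t|^k)$ uniformly in $t\le T$. Let $m$ be the supremum of the
integers $k$ such that $G(x)-\bar G(t,H(x))=O(|x-x_t|^k)$ uniformly in $t\le T$,
for some smooth $\bar G$. Thus $1\le\ell\le m\le\infty$.
\end{definition}

For sharpness we use an additional condition:
\begin{itemize}
\item[(B)] $d_2=1$ and $m<\infty$. The Taylor term of degree $\ell$ of $G$ at $x_t$
 is nonzero for a dense set of $t$. For $t>0$, the conditional covariance of
 $X_t^{[1]}$ given $\{\partial h(x_s)X_s^{[1]}\}_{s\le t}$ has rank $d_1-r$.
\end{itemize}
The density requirement is automatic if the coefficients are analytic near the
trajectory. The rank requirement is automatic if $\beta\beta^\top>0$.

Write $\eta\prec_\PP a_\epsilon$ if
$\sup_{t\le T}\PP(|\eta_t|>\epsilon^{-\delta}a_\epsilon)\to0$ as $\epsilon\to0$, for
every $\delta>0$.

\begin{theorem}\label{thm:main}
Assume (A). Let $\sigma=\epsilon^\gamma$ with $\gamma>1$, and put
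$\omega=(\epsilon/\sigma)^{1/r}$.
\begin{enumerate}
\item[(1)] If $\gamma<1+(\ell+m)r$, then for every $n\ge1$ and every polynomial
 $\varphi$,
 \[
  \mathcal R_n(\varphi)\prec_\PP\bigl(\epsilon\,\omega^{1/(\ell+m)}\bigr)^n .
 \]
 If $m=\infty$, this reads $\mathcal R_n(\varphi)\prec_\PP\epsilon^n$ for every
 $\gamma>1$.
\item[(2)] If $m<\infty$ and $\gamma<1+2mr$, then
 $\mathcal R_n(\varphi)\prec_\PP\epsilon^n+\epsilon^m\sqrt\omega$ for $1\le n\le m$
 and every polynomial $\varphi$.
\item[(3)] If (B) holds and $\gamma>1+(\ell+m)r$, then there are a monomial
 $\varphi$ of degree at most $m$ and $\delta>0$ such that
 \[
  \limsup_{\epsilon\to0}\ \sup_{t\le T}\,
  \PP\bigl(|\mathcal R_{m+1,t}(\varphi)|>\epsilon^{-\delta}\bigr)>0 .
 \]
\end{enumerate}
\end{theorem}
In (1) and (2), the restriction on $\gamma$ says exactly that the bound is of the
order of a positive power of $\epsilon$.

\section{Examples and the mechanism of breakdown}\label{sec:example}
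Coefficients in this section are truncated away from the trajectory.

If $d_1=rd_2$, then $H$ is a local diffeomorphism and $m=\infty$. This includes
the A\"{\i}t--Sahalia model of \cite{K2}. We also have $m=\infty$ when $G$ is
constant. This occurs for nondegenerate additive noise with a linear sensor of
full row rank ($r=1$), and for Langevin dynamics at constant temperature with some
of the positions observed ($r=2$). At the other extreme, if $\partial G(x_t)$ does
not vanish on $\ker\partial H(x_t)$ for some $t$, then $\ell=m=1$ and the exponent
is $2r+1$.

The simplest model with $\ell<m<\infty$ is
\[
 dX^1=\epsilon\{1+X^1+(X^2)^2\}^{1/2}dV^1,\qquad dX^2=\epsilon\,dV^2,\qquad
 X_0=0,\qquad h(x)=x^1 .
\]
Here $(r,\ell,m)=(1,1,2)$. For $\varphi(\xi)=(\xi^2)^2$ we have $M_{0,t}=t$ and
$M_{1,t}=0$, and the true conditional moment tends to $t$ for $\gamma<5$. For
$\gamma>4$, however, formula \eqref{eq:average} below gives
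\begin{equation}\label{eq:example}
 M_{0,t}+\epsilon M_{1,t}+\epsilon^2M_{2,t}
 =t+\frac{\epsilon^4}{4\sigma}\Bigl(\int_0^ts^2V_s^1\,ds+o_\PP(1)\Bigr).
\end{equation}
This approximation of a second moment diverges, and for $t>0$ it is negative with
probability tending to $1/2$.

The following explanation is heuristic and is not used in the proofs. The data
contain about $\omega$ measurements of $G$ per unit time. In the model with
parameter $\theta$, a candidate path $w$ for $\xi^2$ therefore has a
log-likelihood close to
\[
 -\frac\omega{16}\int\bigl\{(\theta-\epsilon)\xi^1+\theta^2w^2-\epsilon^2(\xi^2)^2\bigr\}^2dt .
\]
The cross term $\omega\theta^2(\epsilon-\theta)\xi^1w^2/8$ vanishes at
$\theta=\epsilon$, but an expansion in $\theta$ separates its two halves. Each half
has size $\omega\epsilon^3$, and in general $\omega\epsilon^{\ell+m}$.

\section{Expansion around a conditionally Gaussian model}\label{sec:coupling}
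From now on $\omega=\nu^{-1/r}$ is large, and constants $C,\kappa>0$ do not depend
on it. We write $\|x\|_{p,t}=\sup_{s\le t}\|x_s\|_{L^p}$. If $m=\infty$, we replace
$(\ell,m)$ by $(1,m')$ with $m'$ arbitrarily large. This suffices for
Theorem~\ref{thm:main}(1), whose proof uses only lower bounds on the orders of
vanishing.

\subsection{Normal form}
Choose smooth matrices $B(t)$ such that
$\Psi(t,x)=(H(x)-H(x_t),B(t)(x-x_t))$ has an invertible derivative in $x$ at
$x_t$. Then $\Psi(t,\cdot)$ maps a neighborhood of $x_t$ diffeomorphically onto a
fixed small cube. On the product of $[0,T]$ and this cube, we can rotate the noise
smoothly so that $\partial h_r\,\beta=(c,0)$ with $c=G^{1/2}$. Let $V^1$ denote the
first $d_2$ components of the rotated noise $V$.

Put $u=(z,w)=\Psi(t,X_t^\theta)/\theta$, where $z=(z^1,\dots,z^r)$. Let $N$ be the
shift $Nz=(z^2,\dots,z^r,0)$, and let $e_j$ be the injection of the $j$-th block.
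Until $\theta u$ leaves the cube,
\begin{equation}\label{eq:normal}
\begin{gathered}
 dz=Nz\,dt+e_r\{b^z\,dt+c(t,\theta u)\,dV^1\},\qquad
 dw=b^w\,dt+\Sigma(t,\theta u)\,dV,\\
 dy=z^1dt+\nu\,dW,\qquad
 (b^z,b^w)=\theta^{-1}b_0(t,\theta u)+\theta b_1(t,\theta u),
\end{gathered}
\end{equation}
with smooth coefficients and $b_0(t,0)=0$. At $\theta=0$ we write
$b^z=A_{11}z+A_{12}w$ and $b^w=A_{21}z+A_{22}w$. Moreover,
$\xi^\theta=\theta^{-1}\{\Psi^{-1}(t,\theta u)-x_t\}$ is smooth in $(\theta,u)$, and
$w=B(t)\xi^\theta$.

We extend $b_0,b_1,c,\Sigma$ and $\Psi^{-1}$ to the whole space by composing them
with a coordinatewise cutoff that is the identity near $0$. The cutoff is reached
with probability $O(\theta^k)$ for every $k$, whatever $\nu$ is. Hence it changes
the law of $(\xi^\theta,y)$ by $O(\theta^k)$ in total variation, and the conditional
moments by $O_\PP(\theta^k)$. We may therefore work with the extended system.

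Put $\bar c(t,z)=c(t,(z,0))$. The Taylor series of $c(t,u)-c(t,0)$ has no terms of
degree less than $\ell$, and that of $c(t,u)-\bar c(t,z)$ has none of degree less
than $m$.

Let $S$ multiply $z^j$ by $\omega^{r-j+1/2}$. Then
\[
 SN=\omega NS,\qquad Se_r=\sw e_r,\qquad z^1/\nu=\sw(Sz)^1,\qquad
 |S^{-1}|\le\omega^{-1/2}.
\]
Choose constant matrices $L_o,L_c$ such that $N-L_oe_1^\top$ and $N-e_rL_c$ are
Hurwitz. Define an observer by
\[
 d(S\check z)=\omega NS\check z\,dt+\sw L_o(dy-\check z^1dt)/\nu,\qquad\check z_0=0 .
\]
The \emph{system $(\vartheta,\theta)$} is \eqref{eq:normal} with $c(t,\theta u)$
replaced by
\begin{equation}\label{eq:family}
 c^{\vartheta,\theta}=c(t,\theta u)+\bar c(t,\vartheta\check z_t)-\bar c(t,\theta\check z_t).
\end{equation}
We take the cutoff so close to $0$ that this matrix is uniformly positive
definite. The system $(\theta,\theta)$ is the original one, and $(\vartheta,0)$ is
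conditionally Gaussian \cite[Chapters~11--12]{LS}. For fixed $\nu$, all the laws of
$y$ are equivalent.

In each system, $u$ has bounded moments of all orders. So does $S(z-\check z)$,
because it solves a linear equation with matrix $\omega(N-L_oe_1^\top)$ whose
remaining drift and diffusion coefficients are $O(\sqrt\omega)$ in $L^p$.

\subsection{A feedback coupling}
We steer one system towards another and pay for the steering with a Girsanov
density, as in the generalized couplings of ergodic theory \cite{BKS}. We use the
following consequence of the entropy bound \cite{Leh} and Pinsker's inequality.
Adding an adapted drift $g$ to a Brownian motion changes its law by at most
$\frac12(E\int|g|^2dt)^{1/2}$ in total variation.

\begin{proposition}\label{prop:coupling}
Let $\phi$ be a polynomial in $u$ or in $\xi^\theta$, and let
$\Lambda_0=\omega^{1/(2m)}$. There are functionals $\pi^\vartheta_{j,t}(\phi)$ of
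$y$, not depending on $\theta$, with the following property. Suppose that
$\varrho=\Lambda_0\theta\to0$ and that $\varrho^{k}\le\nu$ for some fixed $k$. Then
the laws of $y$ in the systems $(\vartheta,\theta)$ and $(\vartheta,0)$ differ by
$O(\varrho)$ in total variation. In the system $(\vartheta,\theta)$, uniformly in
$\vartheta\in[0,1]$,
\[
 E[\phi\mid\cY_t]=\sum_{j<n}\theta^j\pi^\vartheta_{j,t}(\phi)+O_\PP(\varrho^n).
\]
\end{proposition}
\begin{proof}
Work in the system $(\vartheta,0)$, and call its state $u_0=(z_0,w_0)$. Subscripts
now denote orders in $\theta$. Define the formal series
$\tilde u=\sum_k\theta^ku_k$ as the solution of the state equation of the system
$(\vartheta,\theta)$, with the same $\check z$ and with $dV$ replaced by
$dV-g^Vdt$. Here
\[
 \mathbf e=S(\tilde z-z_0),\qquad
 g^V=\bigl(\sw(c^{\vartheta,0})^{-1}L_c\mathbf e,\,0\bigr),\qquad
 g^W=\sw\mathbf e^1=(\tilde z^1-z_0^1)/\nu .
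\]
We claim that, for all $p$,
\begin{equation}\label{eq:ek}
 \|u_k\|_{p,T}+\sw\|\mathbf e_k\|_{p,T}\le C\Lambda_0^k .
\end{equation}
Assume this for orders below $k$. The $k$-th coefficient $c_k$ of
\[
 c^{\vartheta,\theta}-c^{\vartheta,0}
 =\{c(t,\theta\tilde u)-\bar c(t,\theta\tilde z)\}
 +\{\bar c(t,\theta\tilde z)-\bar c(t,\theta\check z)\}
\]
involves only those orders. The first bracket is divisible by $\theta^m$, and
$\Lambda_0^{-m}=\omega^{-1/2}$. Every term of the second contains a factor
$\tilde z-\check z$, whose $i$-th coefficient is $O(\omega^{-1/2}\Lambda_0^i)$. Hence
$c_k=O(\omega^{-1/2}\Lambda_0^k)$ in $L^p$. Now
\[
 d\mathbf e_k=\omega(N-e_rL_c)\mathbf e_k\,dt
 +\sw e_r\bigl\{(A_{11}S^{-1}\mathbf e_k+A_{12}w_k+O(\Lambda_0^k))\,dt+c_k\,dV^1\bigr\},
\]
so $\sw\|\mathbf e_k\|_{p,t}\le C(\|w_k\|_{p,t}+\Lambda_0^k)$. The process $w_k$ has
drift $O(|w_k|+\sw|\mathbf e_k|)+O(\Lambda_0^k)$ and diffusion coefficient
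$O(\Lambda_0^k)$. Gronwall's lemma gives \eqref{eq:ek}.

Truncate $g=(g^V,g^W)$ at a large order $n'$, and set it to zero once
$\int|g|^2dt$ reaches $1$. This happens with probability $O(\varrho^i)$ for every
$i$. Let $Z$ be the stochastic exponential of $\int g^\top d(V,W)$. All its moments
are bounded. Let $u'$ solve the exact state equation of the system
$(\vartheta,\theta)$, driven by $dV-g^Vdt$.

By \eqref{eq:ek}, $\sum_{k\le n'}\theta^ku_k$ solves the same equation up to errors
$O(\varrho^{n'+1})$ in $L^p$. By Gronwall's lemma it differs from $u'$ by
$O(\varrho^{n'+1})$. Under $Z_T\PP$, the processes $V-\int g^Vdt$ and
$W'=W-\int g^Wdt$ are independent Brownian motions, and
\[
 dy=z'^1dt+\nu\{dW'+O(\nu^{-1}\varrho^{n'+1})\,dt\}.
\]
For large $n'$, the law of $(u',y)$ under $Z_T\PP$ is therefore within
$O(\varrho^{2n})$ of the law of the system $(\vartheta,\theta)$.

Taylor's formula gives $\phi(u'_t)Z_t=\sum_{j<n}\theta^jT_{j,t}(\phi)+O(\varrho^n)$
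in $L^2$. Here $T_j$ is the $j$-th coefficient of the corresponding formal series,
and $T_j=O(\Lambda_0^j)$ in every $L^p$. Consider the signed measure
$A\mapsto E[\phi;A]$ on $\cY_t$ in the system $(\vartheta,\theta)$. By the
Cauchy--Schwarz inequality, its density with respect to the law of $y$ in the
system $(\vartheta,0)$ agrees, up to $O(\varrho^n)$ in $L^1$, with the first $n$
terms of
\[
 \rho_t(\phi)=\sum_j\theta^jE[T_{j,t}(\phi)\mid\cY_t].
\]
Since $\rho_t(1)$ has constant term $1$, the assertions follow with the formal
quotient $\pi^\vartheta_t(\phi)=\rho_t(\phi)/\rho_t(1)$.
\end{proof}

\subsection{The recursion}
Write $\pi=\pi^\vartheta$ and $\hat z=\pi(z)$. Define the formal series
\[
 \cK(\lambda,\mu)=\log\pi\bigl(e^{\lambda^\top Sz+\mu^\top w}\bigr),\qquad
 K=\cK-\lambda^\top S\hat z,\qquad dJ=(dy-\hat z^1dt)/\nu .
\]
Put $\langle\phi\rangle=e^{-\cK}\pi(\phi\,e^{\lambda^\top Sz+\mu^\top w})$. For a
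polynomial $\phi$, this is a polynomial in $\hat z$ and in the derivatives of $K$
formed with $S^{-1}\partial_\lambda$ and $\partial_\mu$. Let $G,a^{zw},a^{ww}$ be the
blocks of the diffusion matrix of $(z^r,w)$ in the system $(\vartheta,\theta)$. The
next lemma is the cumulant tower of \cite{K3}, here with observation-dependent
coefficients.

\begin{lemma}\label{lem:recursion}
Each coefficient $\cK_n$ is a polynomial in $(\lambda,\mu)$, of degree bounded in
terms of $n$, and
\begin{equation}\label{eq:tower}
\begin{split}
 d\cK={}&\Bigl\{\omega\lambda^\top N\partial_\lambda\cK
 +\frac\omega2\lambda_r^\top\langle G\rangle\lambda_r
 +\sw\lambda_r^\top\langle b^z+a^{zw}\mu\rangle\\
 &\quad+\bigl\langle\mu^\top b^w+\tfrac12\mu^\top a^{ww}\mu\bigr\rangle
 -\frac\omega2|\partial_{\lambda_1}K|^2\Bigr\}dt
 +\sw(\partial_{\lambda_1}K)^\top dJ .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
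Let $\mathsf T$ be an It\^o process whose drift $\mathsf h$, coefficient $\mathsf k$
of $dW$ and coefficient of $dV$ have moments of all orders. The filtering equation
\cite[Theorem~8.1]{LS} states that
\[
 dE[\mathsf T|\cY_t]=E[\mathsf h|\cY_t]\,dt
 +\{E[\mathsf k|\cY_t]+\nu^{-1}\Cov(z_0^1,\mathsf T|\cY_t)\}^\top dJ_0 .
\]
For the formal series $\phi(\tilde u)Z$ we have $\mathsf h=Z\mathcal L\phi$, where
$\mathcal L$ is the generator of the state equation, and $\mathsf k=Z\phi g^W$.
Applying the equation to each coefficient gives
\[
 d\rho(\phi)=\rho(\mathcal L\phi)\,dt+\nu^{-1}\{\rho(\phi z^1)-\rho(\phi)\hat z_0^1\}^\top dJ_0 .
\]
It\^o's formula for the quotient and the logarithm now yields \eqref{eq:tower}.

For the degree bound we adapt the argument of \cite[Section~5]{K2}. Pass to the
equivalent measure under which $y$ is independent of $V$, and fix $y$. Then $u_0$
lies in the first Wiener chaos of $V$. Each coefficient of $\tilde u$ and $Z$ lies
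in a sum of chaoses of bounded order, since such sums are closed under convergence
in probability of Riemann sums. The posterior law of $V$ is Gaussian, and
exponential tilting by a linear function of $u_0$ shifts it by a Cameron--Martin
vector that is linear in $(\lambda,\mu)$. Thus each coefficient of
$e^{-\cK_0}\rho(e^{\lambda^\top Sz+\mu^\top w})$ is a polynomial of bounded degree,
and the same holds for its logarithm.
\end{proof}

The coefficient $\cK_0$ is the Kalman--Bucy filter of the system $(\vartheta,0)$.
Let $P,R,\Gamma$ be the blocks of its covariance of $(Sz,w)$, with $R$ the
off-diagonal block, and put
\begin{equation}\label{eq:closed}
 F=N-Pe_1e_1^\top,\qquad
 \mathbf F=\begin{pmatrix}
 \omega F+\sw e_rA_{11}S^{-1}&\sw e_rA_{12}\\
 A_{21}S^{-1}-\omega R^\top e_1e_1^\top&A_{22}
 \end{pmatrix}.
\end{equation}
For $n\ge1$ we have $dJ_n=-\sw(S\hat z_n)^1dt$. Hence $D=\cK_n$ starts from zero
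and solves
\begin{equation}\label{eq:linear}
\begin{split}
 dD={}&(\lambda^\top,\mu^\top)\mathbf F\,\partial D\,dt
 +\sw\{\partial_{\lambda_1}D-\partial_{\lambda_1}D(0)\}^\top dJ_0\\
 &+\omega f\,dt+\sw\sum_kg_k^\top dJ_k .
\end{split}
\end{equation}
Here $g_k=\partial_{\lambda_1}K_{n-k}$ for $0<k<n$, and $f$ involves only
coefficients of order less than $n$.

This is a finite triangular system, solved from the highest degree downwards. For
fixed $\nu$ the matrix $\mathbf F$ is bounded, so the solution is smooth in
$\vartheta$ in every $L^p$. Replacing $\vartheta$ by $\vartheta+\eta$ and expanding
in $\eta$ gives a series in $(\eta,\theta)$ that also satisfies \eqref{eq:tower} and
\eqref{eq:linear}.

Put $\pi^\vartheta_{j,k}=\partial_\vartheta^k\pi_j^\vartheta(\varphi(\xi^\theta))/k!$.
Apply Proposition~\ref{prop:coupling} and Taylor's formula with $\nu$ fixed and
$\vartheta=\theta\to0$. Comparison with \eqref{eq:known} gives
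\begin{equation}\label{eq:identify}
 M_n(\varphi)=\sum_{j+k=n}\pi^0_{j,k}.
\end{equation}

\section{Estimates for the recursion}\label{sec:tower}
In this section $\sigma=\epsilon^\gamma$. The data $y$ come from the system
$(\epsilon,\epsilon)$ or $(\epsilon,0)$, whose state we call $u=(z,w)$. The
recursion is run at an arbitrary $\vartheta\in[0,\epsilon]$. We write $x\prec a$ if
$\|x\|_{L^p}\le C_{p,\delta}\,\epsilon^{-\delta}a$ for all $p$ and $\delta>0$,
uniformly in $\vartheta$ and the time variables.

\subsection{The Kalman--Bucy layer}
Put $G_t=\bar c(t,\vartheta\check z_t)^2$. Let $P_t^\infty$ be the stabilizing
solution of
\[
 NP+PN^\top+e_rG_te_r^\top=Pe_1e_1^\top P .
\]
It exists and is a smooth function of $G_t$, because $(N,e_r)$ is controllable and
$(e_1^\top,N)$ is observable. The matrices $F_t^\infty=N-P_t^\infty e_1e_1^\top$ are
uniformly Hurwitz.

\begin{lemma}\label{lem:riccati}
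The processes $P$, $\sw R$, $\Gamma$ and $\dot\Gamma$ are bounded by deterministic
constants. The propagator of $\omega F$ satisfies
$|\Phi(s,t)|\le Ce^{-\kappa\omega(t-s)}$. Moreover,
\begin{equation}\label{eq:Pinf}
 P_t-P_t^\infty\prec\omega^{-1/2}+e^{-\kappa\omega t},\qquad
 P_t|_{\vartheta=\epsilon}-P_t\prec\epsilon^\ell+\omega^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $y$, the Riccati equation is that of a linear model with bounded
deterministic coefficients. Comparing the optimal filter of that model with its
observer for $z$, and with $0$ for $w$, shows that $P$ and $\Gamma$ are bounded.
Hence $R$ is bounded, and
\begin{align}
 \dot P&=\omega\{FP+PF^\top+e_rG_te_r^\top+Pe_1e_1^\top P\}+O(\sqrt\omega),\label{eq:P}\\
 \sw\dot R&=\omega\{F\sw R+e_r(A_{12}\Gamma+a^{zw})\}+O(\sqrt\omega).\label{eq:R}
\end{align}
For a unit vector $v$, put $v_s=\Phi(s,t)^\top v$ and
$I=\omega\int_0^t|v_s|^2ds$. Integrating the derivative of $v_s^\top P_sv_s$ gives
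\[
 \omega\int_0^t\bigl(|e_r^\top v_s|^2+|e_1^\top Pv_s|^2\bigr)ds\le C+C\omega^{-1/2}I .
\]
On the other hand,
\[
 -\dot v_s=\omega\{(N-e_rL_c)^\top v_s+L_c^\top e_r^\top v_s-e_1e_1^\top Pv_s\}.
\]
Since $N-e_rL_c$ is Hurwitz, we get $I\le C+C\omega^{-1/2}I$, and so $I\le C$.

We conclude by Datko's argument. Boundedness of $F$ and $I$ gives $|\Phi|\le C$.
Then $\omega(t-s)|\Phi(s,t)|^2\le C\omega\int_s^t|\Phi(s',t)|^2ds'\le C$, which
implies exponential decay. Now \eqref{eq:R} bounds $\sw R$, and the equation for
$\Gamma$ bounds $\dot\Gamma$.

Fix $t$. The difference $\Delta_s=P_s-P_t^\infty$ satisfies
\[
 \dot\Delta=\omega\{F_s\Delta+\Delta F_t^{\infty\top}+e_r(G_s-G_t)e_r^\top\}+O(\sqrt\omega).
\]
Since $\check z-z\prec\omega^{-1/2}$, we have
$G_s-G_t\prec|t-s|^{1/2}+\omega^{-1/2}$. This gives the first bound in
\eqref{eq:Pinf}. For the second, the difference satisfies an equation of the same
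form, starts from zero, and has forcing
$G_s|_{\vartheta=\epsilon}-G_s\prec\epsilon^\ell$.
\end{proof}

\subsection{Regular processes and admissible integrators}
Fix $\sa\in[\omega^{-1/2},1]$, and put $\sbb=1/(\omega\sa)$ and
$\tau=\sbb\sqrt\omega$. Then
\[
 \omega^{-1}\le\sbb\le\omega^{-1/2}\le\tau\le1,\qquad \tau^{-1}=\sa\sqrt\omega .
\]

\begin{definition}
Fix a filtration to which $y$ is adapted. Let $\cB$ be the class of adapted
processes $x\prec1$. Let $\cC$ consist of those $x\in\cB$ for which, for some
$\kappa>0$,
\[
 x_t-x_s\prec(t-s)^{1/2}+\tau+e^{-\kappa\omega s}\qquad(s<t).
\]
An integrator $J=M+\int\psi\,dt$ is \emph{admissible} if $M$ is a Brownian motion
or zero, $\psi\in\tau^{-1}\cB$, and $J_t-J_s\prec(t-s)^{1/2}$.
\end{definition}
Both classes are algebras, and $\tau\cB\subset\cC$. The class $\cC$ is smallest
for $\sa=1$. It contains $\check z$, $P$, $F$, $(F^\infty)^{-1}$ and $\Gamma$.

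\begin{lemma}\label{lem:calculus}
Let $J$ be admissible.
\begin{enumerate}
\item[(1)] If $x\in\cC$, then $\int_s^tx\,dJ\prec(t-s)^{1/2}$.
\item[(2)] Let $dx=\omega(\tilde Fx+f)dt+\sw g\,dJ$ with $x_0=0$, where $\tilde F$
 is the sum of the actions of $F$ on one or more tensor indices. If $g\prec a$,
 then $x=x'+x''$ with $\|x'\|_{p,t}\le C\|f\|_{p,t}$ and $x''\prec a$. If
 $f\in\cC$ and $g\in\tau\cB$, then $x\in\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The martingale part is bounded by the Burkholder--Davis--Gundy inequality. For
the drift, the bound on $\psi$ suffices when $t-s\le\tau^2$.

Otherwise we use Young's dyadic argument at the borderline exponent. Bisect
$[s,t]$ until the mesh lies in $[\tau^2,2\tau^2)$, and form left Riemann sums of $x$
against $\int\psi\,dt$. The coarsest sum is $\prec(t-s)^{1/2}$. At mesh
$\varsigma\ge\tau^2\ge1/\omega$, consecutive sums differ by
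\[
 \prec\sum_i(\varsigma^{1/2}+e^{-\kappa\omega t_i})\,\varsigma^{1/2}\le C(t-s)^{1/2}.
\]
The finest sum differs from the integral by
$\prec\sum_i(\tau+e^{-\kappa\omega t_i})\tau$, which obeys the same bound. There are
$O(\log\omega)$ levels.

(2) Let $x'$ and $x''$ be the contributions of $f$ and $g$. The bound on $x'$
follows from Lemma~\ref{lem:riccati}, and so does the bound on the contribution of
$\psi\prec\sqrt\omega$. For the martingale part, the solution of
$d\bar x=-\omega\bar x\,dt+\sw g\,dM$ is $\prec a$. Subtracting it leaves an
ordinary differential equation with forcing $(\tilde F+1)\bar x$.

Finally, $\Delta_s=x'_{s+\varsigma}-x'_s$ solves the stable equation with initial
value $x'_\varsigma$ and forcing
$(\tilde F_{s+\varsigma}-\tilde F_s)x'_{s+\varsigma}+f_{s+\varsigma}-f_s$. If
$f\in\cC$, this gives $x'\in\cC$, with a smaller $\kappa$.
\end{proof}
In particular, \eqref{eq:R} gives $\sw R\in\cC$.

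\subsection{The linear equation}
For a polynomial $D$, let $D_{ij}$ be its part of degree $i$ in $\lambda$ and $j$ in
$\mu$. Define classes $\cD_{ij}$ by
\[
\begin{array}{c|cccc}
 &i=0&i=1&i=2&i\ge3\\\hline
 j=0&\{0\}&\sa\cB&\cC\cap\sa\cB&\omega^{-1/2}\cB\\
 j\ge1&\cC&\omega^{-1/2}\cC&\sbb\cB&\sbb\cB
\end{array}
\]
Call the forcing in \eqref{eq:linear} \emph{tame} if it has no constant term, its
integrators are admissible, $(g_k)_{ij}\in\cD_{i+1,j}$, and
\[
 f_{0j}\in\omega^{-1}\cB,\qquad f_{10}\in\omega^{-1/2}\cB,\qquad
 f_{ij}\in\cD_{ij}\ \text{ otherwise}.
\]
Coefficients in $\omega^{-1}\cB$ always meet these size conditions.

\begin{lemma}\label{lem:linear}
Let $D$ have bounded degree, start from zero, and solve \eqref{eq:linear} with tame
forcing. If its degree exceeds one, assume that $J_0$ is admissible. Then
$D_{ij}\in\cD_{ij}$, and $\sw\int D_{10}\,dt$ is admissible.
\end{lemma}
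\begin{proof}
We descend in the total degree $k$. Once degree $k+1$ has been treated, the
$dJ_0$ term is a tame forcing in degree $k$.

\emph{Degree $k\ge2$.} Put $X_i=D_{i,k-i}$ and $n_i(t)=\|X_i\|_{p,t}$. By
Lemma~\ref{lem:riccati}, the diagonal blocks of $\mathbf F$ are $\omega F+O(1)$ and
$O(1)$, and the off-diagonal blocks are $O(\sqrt\omega)$. Lemma~\ref{lem:calculus}
gives
\begin{equation}\label{eq:system}
\begin{split}
 n_i&\le C\omega^{-1/2}(n_{i-1}+n_i+n_{i+1})+\phi_i\qquad(1\le i\le k),\\
 n_0(t)&\le C\int_0^t(n_0+\sw n_1)\,ds+\phi_0 ,
\end{split}
\end{equation}
where $n_{k+1}=0$. The forcing contributes $\phi_0,\phi_k\prec1$, and
$\phi_i\prec\omega^{-1/2}$ for $0<i<k$.

Summing the first line over $i$ and absorbing gives
$\sum_{i\ge1}n_i\le C\omega^{-1/2}n_0+O(\epsilon^{-\delta})$. Reinserting this bound
gives $\sw n_i\le Cn_0+O(\epsilon^{-\delta})$ for $0<i<k$. By Gronwall's lemma,
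$X_0,X_k\prec1$, and $X_i\prec\omega^{-1/2}$ for $0<i<k$.

We refine these bounds in the following order.
\begin{itemize}
\item The equation for $X_0$ and Lemma~\ref{lem:calculus}(1) give $X_0\in\cC$.
\item Divided by $\omega$, the coupling terms in the equation for $X_k$ are
 $\prec\omega^{-1/2}$. Hence $X_k\in\cD_{k0}$ by Lemma~\ref{lem:calculus}(2).
\item For $2\le i<k$ they are now $\prec\omega^{-1}\le\sbb$, so $X_i\in\sbb\cB$.
\item The process $\sw X_1$ solves the equation of Lemma~\ref{lem:calculus}(2)
 with $g\in\tau\cB$ and $f\in\cC$, because $X_0,X_2,\sw R\in\cC$. Hence
 $\sw X_1\in\cC$.
\end{itemize}

\emph{Degree one.} Write $D=\lambda^\top X_1+\mu^\top X_0$. Let $X'$ start from
zero and solve
\[
 dX'=\omega FX'dt+\sw dI,\qquad I=\sum_k\int(g_k)_{10}\,dJ_k .
\]
By Lemma~\ref{lem:calculus}, $X'\in\sa\cB$ and $I_t-I_s\prec(t-s)^{1/2}$. We have
\[
 \sw\int F^\infty X'dt=\omega^{-1/2}X'-I+\sw\int(F^\infty-F)X'dt .
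\]
By \eqref{eq:Pinf}, the increments of the right-hand side are $\prec(t-s)^{1/2}$
for $t-s\ge1/\omega$. For shorter intervals, this is clear from the left-hand side.
The left-hand side is therefore admissible. Integrating $(F^\infty)^{-1}\in\cC$
against it shows that $\sw\int X'dt$ is admissible.

Since $\sw R\in\cC$, the contribution $\int\omega R^\top e_1e_1^\top X'dt$ to $X_0$
has increments $\prec(t-s)^{1/2}$. The pair $(X_0,X_1-X')$ thus satisfies
\eqref{eq:system} with $\phi_0\prec1$ and $\phi_1\prec\omega^{-1/2}$. Hence
$X_1-X'\in\omega^{-1/2}\cB$ and $X_0\in\cC$, which completes the proof.
\end{proof}

We apply the degree-one case to the Kalman--Bucy error $(\zeta,w-\hat w_0)$, where
$\zeta=S(z-\hat z_0)$, using the full filtration and $\sa=1$. This error solves a
linear equation with matrix $\mathbf F$ and tame forcing, the integrators being $V$
and $W$. We obtain
\begin{equation}\label{eq:zero}
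 \zeta\prec1,\qquad\hat z_0,\hat w_0\in\cC,\qquad
 J_0=W+\sw\int\zeta^1dt\ \text{ is admissible for }\sa=1 .
\end{equation}

\subsection{Bounds at every order}
\begin{proposition}\label{prop:tower}
Consider the solution of \eqref{eq:tower} as a series in one or two variables.
Assume that $J_0$ is admissible, and that at each order $b^z,b^w,a^{zw},a^{ww},G$
are polynomials in $u$ with coefficients in $\cC$. Assume that at each positive
order the coefficients of $G$ lie in $\sa\cB$, and that those of the monomials
containing $w$ lie in $\sbb\cB$. Then every coefficient of every conditional moment
of $u$ lies in $\cB$.
\end{proposition}
\begin{proof}
We show by induction on the total order $n\ge1$ that $(\cK_n)_{ij}\in\cD_{ij}$ and
that $J_n$ is admissible. At order zero, $K_0$ obeys the same table, except that we
only know $P\in\cC$. Note that $\hat z_0\in\cC$, and that
$(\cK_n)_{10}\in\sa\cB$ implies $\hat z_n\in\omega^{-1/2}\cB\subset\cC$.

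Let $\phi$ be a monomial. Since $|S^{-1}|\le\omega^{-1/2}$, the table shows that at
the orders already treated:
\begin{itemize}
\item[(a)] the part of $\langle\phi\rangle$ not containing $\lambda$ lies in $\cC$,
 and the rest lies in $\omega^{-1/2}\cB$;
\item[(b)] if $\phi$ depends only on $z$, the part containing $\mu$ lies in
 $\omega^{-1}\cB$.
\end{itemize}
By Lemma~\ref{lem:linear}, it suffices to check that the forcing at order $n$ is
tame. For $g_k=\partial_{\lambda_1}K_{n-k}$ this is the induction hypothesis. There
are four contributions to $f$.
\begin{itemize}
\item The term $\frac12\lambda_r^\top\langle G\rangle\lambda_r$ has its $(2,0)$ part
 in $\cC\cap\sa\cB$. By (a), its $(i,0)$ parts with $i\ge3$ lie in
 $\omega^{-1/2}\cB$. By (b) and the assumption on $G$, its parts containing $\mu$
 lie in $\sbb\cB$.
\item By (a), the term $\omega^{-1/2}\lambda_r^\top\langle b^z+a^{zw}\mu\rangle$ lies
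 in $\omega^{-1/2}\cC$ for $i=1$, and in $\omega^{-1}\cB$ for $i\ge2$.
\item The term involving $b^w$ and $a^{ww}$ lies in $\omega^{-1}\cB$.
\item The remaining terms are products $g_k^\top g_{n-k}$. Their parts with $i=0$
 lie in $\omega^{-1}\cB$, and those with $i=1$ lie in $\omega^{-1/2}\cC$. The parts
 with $j=0$ lie in $\cD_{i0}$. A part with $i\ge2$ and $j\ge1$ contains either a
 factor in $\sbb\cB$ or two factors in $\omega^{-1/2}\cB$.
\end{itemize}
This closes the induction. The assertion is (a) at $(\lambda,\mu)=0$.
\end{proof}

We record one consequence. Replace $c(t,\theta u)$ by $\bar c(t,\theta z)$ in
\eqref{eq:family}, and call the result the \emph{reduced system}. Its matrix $G$
does not depend on $w$, so Proposition~\ref{prop:tower} applies to it with $\sa=1$.
The two systems agree modulo $\theta^m$. Therefore, for every $\gamma>1$,
\begin{equation}\label{eq:low}
 \pi^\vartheta_{j,k}\prec1\qquad(j<m,\ k\ge0).
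\end{equation}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Validity of the expansion}
In parts (1) and (2) we have $\gamma<1+2mr$, so Proposition~\ref{prop:coupling}
applies with $\vartheta=\theta=\epsilon$. It gives
\begin{equation}\label{eq:first}
 E[\varphi(\xi_t^\epsilon)\mid\cY_t]=\sum_{j<n}\epsilon^j\pi^\epsilon_{j,0}
 +O_\PP((\Lambda_0\epsilon)^n).
\end{equation}
It also allows us to estimate functionals of $y$ under the system $(\epsilon,0)$.
By Taylor's formula in $\vartheta$ and \eqref{eq:identify},
\begin{equation}\label{eq:taylor}
 \Bigl\|\sum_{j<n}\epsilon^j\{\pi^\epsilon_{j,0}-M_j(\varphi)\}\Bigr\|_{p,T}
 \le C\epsilon^n\max_{j<n}\sup_{\vartheta\le\epsilon}\|\pi^\vartheta_{j,n-j}\|_{p,T}.
\end{equation}
Take $n=m$ and use \eqref{eq:low}. This gives
$\mathcal R_m\prec_\PP\epsilon^m\sqrt\omega$. Since $M_j\prec1$ for $j<m$, part (2)
follows.

For part (1), put $\Lambda=\omega^{1/(\ell+m)}$, so that
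$\Lambda_0\le\Lambda\le1/\epsilon$. Take
\[
 \sa=\Lambda^{-\ell},\qquad\sbb=\frac1{\omega\sa}=\Lambda^{-m}.
\]
This identity is the source of the critical exponent. Consider the series for the
system $(\vartheta+\eta/\Lambda,\theta/\Lambda)$. We check the assumptions of
Proposition~\ref{prop:tower} in the observation filtration.

In \eqref{eq:family}, the terms of positive order in $\theta$ have order at least
$\ell$, and those containing $w$ have order at least $m$. Their coefficients
therefore lie in $\sa\cB$ and $\sbb\cB$, respectively. For $k\ge1$, the coefficient
of $\eta^k$ is $\prec\vartheta^{(\ell-k)_+}\Lambda^{-k}\le\sa$. The square
$G=(c^{\vartheta,\theta})^2$ inherits these properties. All coefficients lie in $\cC$
because $\check z\in\cC$.

It remains to show that $J_0$ is admissible for this $\sa$. Use a prime for the
quantities at $\vartheta=\epsilon$. Then $J_0'$ is the true innovation, hence a
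Brownian motion. With $\Delta=S(\hat z_0'-\hat z_0)$, we have
$dJ_0=dJ_0'+\sw\Delta^1dt$ and
\[
 d\Delta=\omega F\Delta\,dt
 +\sw e_r\{A_{11}(\hat z_0'-\hat z_0)+A_{12}(\hat w_0'-\hat w_0)\}dt
 +\sw(P'-P)e_1\,dJ_0'.
\]
By \eqref{eq:Pinf}, \eqref{eq:zero} and Lemma~\ref{lem:calculus}(2),
$\Delta\prec\epsilon^\ell+\omega^{-1/2}\le2\sa$. The increment bound for $J_0$ is
contained in \eqref{eq:zero}.

Proposition~\ref{prop:tower} now gives $\pi^\vartheta_{j,k}\prec\Lambda^{j+k}$.
Together with \eqref{eq:first} and \eqref{eq:taylor}, this proves part (1).

\subsection{Breakdown above the critical exponent}
Assume (B) and $\gamma>1+(\ell+m)r$. Then $\omega\epsilon^{\ell+m}$ and
$\sw\epsilon^\ell$ are negative powers of $\epsilon$. The data now come from the
system $(\epsilon,\epsilon)$, and we use the full filtration with $\sa=1$.

By \eqref{eq:identify}, the $M_j$ are computed by the recursion at $\vartheta=0$
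with $\eta=\theta$. In particular $P,R,\Gamma$ are deterministic, and $F^\infty$ is
deterministic and smooth. Let $Q_t(u)$ be the Taylor term of degree $\ell$ of
$c(t,u)^2$. Let $Q'_t(z,w)$ be the Taylor term of degree $m$ of
$c(t,u)^2-\bar c(t,z)^2$.

\subsubsection*{Isolating the large term}
Let $D$ be the difference between $\cK_m$ and the corresponding coefficient of the
reduced system. The lower orders of the two systems coincide. Hence $D$ solves
\eqref{eq:linear} with $g_k=0$ and
\[
 f-\tfrac12\lambda_r^2\cQ_t(\mu)\prec\omega^{-1/2},\qquad
 \cQ_t(\mu)=\int Q_t'(\hat z_0,\hat w_0+\Gamma\mu+w')\,\mathcal N(0,\Gamma)(dw').
\]
The differential $d\cQ$ is a combination of $dt$ and $dJ_0$ with coefficients in
$\cB$. Define $\Pi,q\in\cB$, starting from zero, by
\[
 \dot\Pi=\omega(F\Pi+\Pi F^\top+e_re_r^\top),\qquad
 dq=\omega Fq\,dt+\sw\Pi e_1\,dJ_0 ,
\]
and put $D^*=\cQ(\mu)\{\frac12\lambda^\top\Pi\lambda+\lambda^\top q\}$.

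By It\^o's formula, $D-D^*$ solves \eqref{eq:linear} with the sum of two forcing
terms. One has $f,g\in\omega^{-1/2}\cB$ and integrator $J_0$. It is $\sqrt\omega$
times a tame forcing, so it contributes $\prec\sqrt\omega$ by
Lemma~\ref{lem:linear}. The other is
\[
 dU=\sw\{\cQ(\mu)-\cQ(0)\}\,q^1dJ_0 .
\]

Let $k$ be the highest degree in $w$ occurring in $Q'_t$ for $t\le T$, so that
$1\le k\le m$. A superscript $(k)$ denotes the part of that degree in $w$ or $\mu$.
The response to $U$ has degree at most $k$. Its part of degree $k$ therefore
satisfies \eqref{eq:system} with $\phi_0=\|U^{(k)}\|_{p,T}$ and $\phi_i=0$ for
$i\ge1$. Thus $\sw n_1\le Cn_0$, and its $\lambda$-free part $X_0$ satisfies
$\|X_0-U^{(k)}\|_{p,t}\le C\int_0^t\|X_0\|_{p,s}ds$. Since $D^*$ vanishes at
$\lambda=0$, we obtain
\begin{equation}\label{eq:compare}
 C^{-1}\|U^{(k)}\|_{p,T}\le\|X_0\|_{p,T}\le C\|U^{(k)}\|_{p,T},\qquad
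 D_{0k}-X_0\prec\sqrt\omega .
\end{equation}

\subsubsection*{Averaging}
Write $d\mathsf A\simeq d\mathsf A'$ if
$\int_0^t\chi\cQ^{(k)}d(\mathsf A-\mathsf A')\prec\sqrt\omega$ for every smooth
deterministic $\chi$. By \eqref{eq:zero},
$\sw q^1dJ_0\simeq\omega q^1\zeta^1dt$. Put
\[
 \Theta=\zeta\zeta^\top-P,\qquad\Upsilon=q\zeta^\top,\qquad
 \Delta G=c(t,\epsilon u)^2-c(t,0)^2 .
\]
Integration by parts gives $d\Theta\simeq0$ and $d\Upsilon\simeq0$. Up to a drift in
$\sw\cB$, the error satisfies
\[
 d\zeta=\omega F\zeta\,dt+\sw\{e_rc(t,\epsilon u)\,dV^1-Pe_1dW\}.
\]
It\^o's formula and \eqref{eq:P} therefore give
\begin{align*}
 0\simeq d\Theta&\simeq\omega\{F\Theta+\Theta F^\top+e_re_r^\top\Delta G\}dt,\\
 0\simeq d\Upsilon&\simeq\omega\{F\Upsilon+\Upsilon F^\top+\Pi e_1e_1^\top\Theta\}dt .
\end{align*}
Put $\Pi^\infty=\int_0^\infty e^{sF^\infty}e_re_r^\top e^{sF^{\infty\top}}ds$. By
Lemma~\ref{lem:riccati}, both $F-F^\infty$ and $\Pi-\Pi^\infty$ are
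$\prec\omega^{-1/2}+e^{-\kappa\omega t}$, so we may replace $F,\Pi$ by
$F^\infty,\Pi^\infty$. Inverting the Lyapunov operator twice gives
$\omega\Theta\,dt\simeq\omega\Pi^\infty\Delta G\,dt$ and
\[
 \omega q^1\zeta^1dt\simeq\omega\,\mathcal I_t\,\Delta G\,dt,\qquad
 \mathcal I_t=\int_0^\infty(e_1^\top e^{sF_t^\infty}\Pi_t^\infty e_1)^2ds .
\]
Since $e_1^\top(F^\infty)^{r-1}e_r=1$, we have $e_1^\top\Pi^\infty e_1>0$, and hence
$\mathcal I_t>0$.

Let $u^0=(z^0,w^0)$ solve \eqref{eq:normal} with $\theta=0$. Then
$\epsilon^{-\ell}\Delta G\to Q_t(u_t^0)$ and $\hat z_0\to z^0$ in every $L^p$.
Consequently, in every $L^p$ and uniformly in $t$,
\begin{equation}\label{eq:average}
 \frac{U_t^{(k)}}{\omega\epsilon^\ell}
 =\int_0^t\mathcal I_s\,Q_s(u_s^0)\,Q_s'^{(k)}(z_s^0,\Gamma_s\mu)\,ds+o(1).
\end{equation}
In the example of Section~\ref{sec:example}, $\mathcal I=1/8$, $\Gamma_s=s$ and
$X_0=U^{(2)}$, which gives \eqref{eq:example}.

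\subsubsection*{Nonvanishing of the limit}
For $s>0$, the matrix $\Gamma_s$ dominates the conditional covariance of $w_s^0$
given the path of $z^0$ up to time $s$. By (B), the latter is positive definite. The
Gaussian vector $z_s^0$ is nondegenerate, since Girsanov's theorem reduces it to
iterated integrals of $\int c(t,0)\,dV^1$. Hence $u_s^0$ is nondegenerate.

By Lemma~\ref{lem:riccati}, every sequence $\epsilon\to0$ has a subsequence along
which $\Gamma$ converges uniformly. The limit is positive definite for $s>0$. By
(B), there is $s>0$ with $Q_s\ne0$ and $Q_s'^{(k)}\ne0$. At this time, the limiting
integrand in \eqref{eq:average} is almost surely nonzero, and it is continuous in
$s$. It follows that $\|U^{(k)}\|_{2,T}\ge\kappa\omega\epsilon^\ell$ and
$\|U^{(k)}\|_{4,T}\le C\omega\epsilon^\ell$ for small $\epsilon$.

By \eqref{eq:compare} and the Paley--Zygmund inequality, after decreasing $\kappa$,
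\[
 \sup_{t\le T}\PP\bigl(|D_{0k}(t)|\ge\kappa\omega\epsilon^\ell\bigr)\ge\kappa .
\]
The coefficient of the reduced system is $\prec1$. The same lower bound therefore
holds for the $m$-th coefficient of the $k$-th conditional cumulant of
$w=B(t)\xi^\theta$.

By \eqref{eq:low}, that coefficient equals a term in $\cB$ plus a linear
combination, with coefficients in $\cB$, of the $M_m(\varphi)$ for monomials
$\varphi$ of degree at most $k$. Since $\omega\epsilon^{\ell+m}$ is a negative power
of $\epsilon$, the relation $\epsilon^mM_m(\varphi)\prec_\PP1$ fails for one of
these monomials. On the other hand, the true conditional moment and the terms
$\epsilon^jM_j(\varphi)$, $j<m$, are all $\prec1$. Hence
$\mathcal R_{m+1}(\varphi)\prec_\PP1$ fails, which is part (3). \qed

\section{Discussion}\label{sec:disc}
Under (A) and (B), all truncations of the expansion have vanishing error when
$1<\gamma<1+(\ell+m)r$, and some truncation has unbounded error when $\gamma$
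exceeds this value. Every triple with $r\ge1$ and $1\le\ell\le m<\infty$ occurs. To
see this, take a chain of length $r$ and an independent coordinate
$X^{r+1}=\epsilon V^2$, both started at $0$, with $G=1+(x^1)^\ell+(x^{r+1})^m$.

When $\ell<m$, the failure between $1+(\ell+m)r$ and $1+2mr$ can be avoided. The
sum in \eqref{eq:first} is computed by the observer and the finite triangular
system \eqref{eq:linear} at $\vartheta=\epsilon$. Under (A) alone, its error is
$O_\PP((\epsilon\omega^{1/(2m)})^n)$ for every $n$ and $1<\gamma<1+2mr$. The
modification consists of evaluating the diffusion coefficient of the reference
filter at the estimate $\check z$ instead of on the noiseless trajectory.

We have not treated the endpoint $\gamma=1+(\ell+m)r$, sharpness for vector
sensors, or the optimality of the exponent $1+2mr$. The bounds in
Theorem~\ref{thm:main} also allow a loss of $\epsilon^{-\delta}$, and the time
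horizon is fixed. Sensors whose components have different relative degrees lie
outside assumption (A).

\end{document}
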